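# The Minimax Sample Complexity of Critic-Actor Learning for Average Reward MDPs with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time analyses of actor-critic and critic-actor algorithms with function approximation typically need about $\epsilon^{-2}$ samples to reach squared error $\epsilon$, and most leave an error floor caused by the critic. We determine the optimal order for average reward MDPs with a linear critic and a log-linear actor whose parameter has norm at most $R$. A single trajectory of length $\epsilon^{-1-o(1)}$ suffices to find a stationary policy, an equilibrium of the critic-actor recursions, and a globally optimal policy in the class, each with its critic. The bound has no error floor and does not depend on the number of states or on either feature dimension. The stationary policy is found in polynomial time.

For the other two goals we also identify the $o(1)$ term. With mixing time $\tau$, the minimax sample complexity is
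$$\epsilon^{-1}\exp\Big(\Theta\big(R\sqrt{\tau\log(1/\epsilon)}\big)\Big).$$
If $R$ grows slightly faster than $\sqrt{\log(1/\epsilon)}$, it becomes $\epsilon^{-1-(\tau/2)\log|A|+o(1)}$. Reaching any critic-actor equilibrium is thus statistically as hard as global policy optimization.

## 1 Introduction

An actor-critic (AC) algorithm couples a policy update with a value estimate. In the classical scheme the critic runs on the faster timescale (Konda and Borkar 1999; Bhatnagar et al. 2009). Bhatnagar, Borkar and Guin (2023) reversed the timescales in the tabular case and called the result critic-actor (CA). Panda and Bhatnagar (2025) extended CA to the average reward criterion with a linear critic. They state a sample complexity of $\tilde O(\epsilon^{-2-\delta})$, against $\tilde O(\epsilon^{-2.5})$ for two-timescale AC.

Whatever the order of the timescales, these recursions have the same equilibria: the critic solves the projected Bellman equation of the actor's policy, and the actor's mean update vanishes. Behind the comparison of exponents lies a basic question. How many samples are needed to reach such a point when the critic is inexact, and how many more would it take to find the best policy in the class?

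We answer this question for log-linear policies. Our algorithm uses a fast actor that reinforces its own actions and ignores the rewards. Over $H$ steps, this actor gives every action sequence at least $e^{-2R\sqrt H}$ times the probability that any policy in the class gives it. Mixing lets us take $H$ of order $\log(1/\epsilon)$. One data set therefore evaluates all policies at a cost only $\epsilon^{-o(1)}$ above that of evaluating one. We then prove that this extra cost is necessary.

**Main Contributions:**

(a) We obtain sample complexity $\epsilon^{-1-o(1)}$ for stationarity, equilibrium and global optimality, with no assumption on the quality of either approximation (Theorem 1). The exponent $1$ is optimal. An anytime version converges almost surely (Theorem 4).

(b) We prove a lower bound for equilibrium and global optimality that holds for every learner and every mixing rate (Theorem 2).

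(c) For fixed $R$, these bounds determine $\log(\epsilon N)$ up to a constant factor, where $N$ is the minimax sample complexity. For large $R$ they determine the exact exponent of $1/\epsilon$, which can exceed $2$ (Theorem 3).

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $d_{TV}$ is total variation distance, and logarithms are natural. $\tilde O$ hides powers of the logarithm of its argument. Positive constants $c,C$ may change between occurrences.

## 2 Related Work

**Table 1.** Samples needed for squared error $\epsilon$. Optimality gaps are also squared.

| Reference | Algorithm | Goal | Sample complexity | Error floor |
|---|---|---|---|---|
| Wu et al. (2020) | Two-timescale AC | Stationarity | $\tilde O(\epsilon^{-2.5})$ | Yes |
| Panda and Bhatnagar (2025) | Two-timescale CA | Equilibrium | $\tilde O(\epsilon^{-2-\delta})$ | See Remark 1 |
| Chen and Zhao (2023) | Single-timescale AC | Stationarity | $\tilde O(\epsilon^{-2})$ | Yes |
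| Xu, Gao and Gu (2020) | Episodic policy gradient | Stationarity | $O(\epsilon^{-3/2})$ | No critic |
| Ganesh, Mondal and Aggarwal (2025) | Natural AC | Optimality | $\tilde O(\epsilon^{-1})$ | Yes |
| This work, fixed $R$ | Algorithm 1 | All three | $\epsilon^{-1-o(1)}$ | No |

The earlier methods in Table 1 allow general smooth policies and have cheap updates. Ours needs a bounded log-linear class and stores its data. For tabular discounted MDPs, Kumar et al. (2026) and Hamza and Chen (2026) obtain the optimal dependence on accuracy.

Evaluating a whole policy class from shared trajectories goes back to Kearns, Mansour and Ng (1999), at a cost exponential in the horizon. Peshkin and Mukherjee (2001) proposed bounding the importance weights through the log-loss regret of the class, and we use their idea. Related measures of policy class capacity appear in Jia et al. (2023) and Eldowa et al. (2024). Our estimator is the partial-history weighting of Hu and Wager (2023). For a prescribed behaviour policy in a partially observed model, they obtain an evaluation rate whose exponent has the same form as in Theorem 3(b). Our concentration argument follows Zhang (2002) and Srebro, Sridharan and Tewari (2010).

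The lower bound hides a fixed point at the end of a path, following Hirsch, Papadimitriou and Vavasis (1989). Babichenko (2016) carried this method to games, and Rubinstein (2016) and Göös and Rubinstein (2018) embedded the path using codes. We also use random state labels, as in Sekhari et al. (2021), and a switching argument in the spirit of Aaronson (2006). Anagnostides et al. (2026) prove computational and query hardness for the related problem of performative stability.

## 3 The Framework and Algorithm

### 3.1 Markov Decision Process

Let $(S,A,P,r)$ be a finite MDP with $q=|A|\ge2$. We consider the policies
$$\pi_\theta(a|s)\propto\exp\langle\theta,\psi(s,a)\rangle,\qquad\theta\in\mathbb R^d.$$
The target class is a compact convex set $\Theta\subset\mathbb R^d$, with Euclidean projection $\Gamma$. Let $\mu_\theta$ be the stationary law of $\pi_\theta$. Write $E_\theta$ for expectation over $s\sim\mu_\theta$, $a\sim\pi_\theta(\cdot|s)$ and $s'\sim P(\cdot|s,a)$. The average reward is $L(\theta)=E_\theta[r(s,a)]$.

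### 3.2 Function Approximation

The critic is $\phi(s)^\top v$, with $v\in\mathbb R^{d_1}$. Define
$$\mathbf A(\theta)=E_\theta[\phi(s)(\phi(s')-\phi(s))^\top],\qquad \mathbf b(\theta)=E_\theta[(r(s,a)-L(\theta))\phi(s)].$$
The TD(0) fixed point is $v^*(\theta)=-\mathbf A(\theta)^{-1}\mathbf b(\theta)$. The actor's mean update is
$$M(\theta,v)=E_\theta\big[\big(r(s,a)-L(\theta)+(\phi(s')-\phi(s))^\top v\big)\nabla\log\pi_\theta(a|s)\big].$$
The term $L(\theta)$ can be dropped from $M$ because the score has mean zero. Our three goals are measured by
$$\begin{aligned}
\mathcal E_{\rm stat}(\theta,v)&=\|\Gamma(\theta+\nabla L(\theta))-\theta\|^2+\|v-v^*(\theta)\|^2,\\
\mathcal E_{\rm eq}(\theta,v)&=\|\Gamma(\theta+M(\theta,v))-\theta\|^2+\|v-v^*(\theta)\|^2,\\
\mathcal E_{\rm opt}(\theta,v)&=\big(\max\nolimits_\Theta L-L(\theta)\big)^2+\|v-v^*(\theta)\|^2.
\end{aligned}$$
The zeros of $\mathcal E_{\rm eq}$ are the equilibria of AC and CA with a projected actor.

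### 3.3 Critic-Actor Algorithm with a Self-Reinforcing Actor

> **Algorithm 1.** Input: integers $H,J,B$, a point $\theta_0\in\Theta$ and a step-size $\alpha$.
>
> Repeat the following $J$ times along one trajectory.
> 1. Follow $\pi_{\theta_0}$ for $B$ steps. Call the current state $s_1$ and set $\vartheta_1=0$.
> 2. For $h=1,\dots,H$, draw $a_h$ from $\nu_h=\pi_{\vartheta_h}(\cdot|s_h)$, observe $r_h$ and $s_{h+1}$, and set
> $$\vartheta_{h+1}=\vartheta_h+\alpha\nabla\log\pi_{\vartheta_h}(a_h|s_h).$$
> 3. Store this *segment* of $H$ transitions.
>
> Form the estimates (1) below. Return $(\hat\theta,\hat v(\hat\theta))$, where $\hat\theta$ depends on the goal:
> - **stat:** an approximate stationary point of $\hat L$ on $\Theta$, found by projected gradient ascent;
> - **eq:** a fixed point of $\theta\mapsto\Gamma(\theta+\hat M(\theta,\hat v(\theta)))$;
> - **opt:** a maximizer of $\hat L$ on $\Theta$.

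For a segment, put $\phi_h=\phi(s_h)$, $g_h=\nabla\log\pi_\theta(a_h|s_h)$ and
$$W_\theta=\prod_{h=1}^H\frac{\pi_\theta(a_h|s_h)}{\nu_h(a_h)}.$$
Let $\hat E_\theta[F]$ be the average of $W_\theta F$ over the $J$ segments. The estimates are
$$\begin{gathered}
\hat L=\hat E_\theta[r_H],\qquad \hat{\mathbf A}=\hat E_\theta[\phi_H(\phi_{H+1}-\phi_H)^\top],\qquad \hat{\mathbf b}=\hat E_\theta[(r_H-\hat L)\phi_H],\\
\hat v=-\hat{\mathbf A}^{-1}\hat{\mathbf b},\qquad \hat M(\theta,v)=\hat E_\theta\big[(r_H+(\phi_{H+1}-\phi_H)^\top v)g_H\big].
\end{gathered}\tag{1}$$
Step 2 is the CA actor update with the temporal difference replaced by $1$. Other history-dependent rules for $\nu_h$ can be substituted for it.

## 4 Finite-Time Analysis

**Assumption 1.** We have $|r|\le1$, $\|\phi\|\le1$ and $\|\psi\|\le1$. Also $\|\theta\|\le R$ on $\Theta$, where $R\ge1$.

**Assumption 2.** For some $\lambda\in(0,1/2]$, we have $v^\top\mathbf A(\theta)v\le-\lambda\|v\|^2$ for all $v$ and all $\theta\in\Theta$.

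**Assumption 3 (Uniform ergodicity).** For some $b\ge1$ and $\kappa\in(0,1)$, the state transition matrix $P_\theta$ satisfies $d_{TV}(P_\theta^t(s,\cdot),\mu_\theta)\le b\kappa^t$ for all $s$, $t$ and $\theta\in\Theta$.

We regard $q,b,\kappa,\lambda$ as fixed and known. Constants may depend on them unless we say otherwise. Put
$$\tau=\frac1{\log(1/\kappa)},\qquad H_\epsilon=\frac\tau2\log\frac1\epsilon,$$
so that $\kappa^{2H_\epsilon}=\epsilon$.

A *learner* knows $S,\phi,\psi,\Theta$, but not $P$ or $r$. It chooses actions adaptively along one trajectory and observes states and rewards. For $\star\in\{{\rm stat},{\rm eq},{\rm opt}\}$, let $N_\star(\epsilon;R,d)$ be the least number of transitions with which some learner achieves $\mathcal E_\star\le\epsilon$, with probability at least $2/3$, on every instance that satisfies Assumptions 1–3 and has actor dimension at most $d$. Both $|S|$ and $d_1$ are unrestricted. We write $d=\infty$ when the actor dimension is unrestricted too.

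### 4.1 Sample Complexity Results

**Lemma 1 (Bounded weights).** Each rule below ensures $W_\theta\le e^{\mathcal R}$ for every segment and every $\theta\in\Theta$.

(a) The step-size $\alpha=R/(2\sqrt H)$ gives $\mathcal R=2R\sqrt H$.

(b) The step-size $\alpha=0$ gives $\mathcal R=H\log q$.

(c) Taking $\nu_h$ to be the Bayesian predictive law of the action, with prior $\mathcal N(0,(R^2/d)I)$ at the start of each segment, gives $\mathcal R=\frac d2\big(1+\log(1+R^2H/d^2)\big)$.

**Theorem 1 (Upper bound).** Suppose Assumptions 1–3 hold, and let $\epsilon,\eta\in(0,1/2)$. For each rule in Lemma 1 there are $J$, $B$ and $H=H_\epsilon+O(\log(2+H_\epsilon))$ such that Algorithm 1 uses
$$\tilde O\Big(\frac{R^2e^{\mathcal R}}{\epsilon\,\eta^2}\Big)$$
transitions and, with probability at least $1-\eta$, all three outputs have error at most $\epsilon$ for their goals.

With rule (a) and fixed $R,\eta$, this is $\epsilon^{-1-o(1)}$ transitions. The stat output then takes $\epsilon^{-2-o(1)}\operatorname{poly}(d,d_1)$ arithmetic operations.

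*Proof sketch.* The weights have mean one and are at most $e^{\mathcal R}$. Their logarithms are Lipschitz in finitely many linear functionals of $\theta$. Chaining then bounds the estimation error uniformly on $\Theta$, independently of the dimension. Truncating the history adds a bias of $O(H\kappa^H)$. The full proof is in Appendix A.1.

**Theorem 2 (Lower bound).** Let $\star\in\{{\rm eq},{\rm opt}\}$ and let $H$ be a positive integer.

(a) There are $c,C>0$, depending only on $q$, such that if $\mathsf C:=\min\{d,R\sqrt H,H\}\ge C$ and $\epsilon\le c\kappa^{2H+2}H^{-5}$, then
$$N_\star(\epsilon;R,d)\ge c\,\kappa^{-2H}e^{c\,\mathsf C}.$$

(b) For each $\zeta\in(0,1)$ there are $c,C>0$, depending only on $q$ and $\zeta$, such that if $H\ge C$, $d\ge CH$, $R\ge C\sqrt H$ and $\epsilon\le c\kappa^{2H+2}H^{-5}$, then
$$N_\star(\epsilon;R,d)\ge c\,\kappa^{-2H}q^{(1-\zeta)H}.$$

In addition, $N_\star=\Omega(1/\epsilon)$ for all three goals and all $R,d$.

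*Proof sketch.* The MDP records $H$ actions and uses them to locate the current policy relative to a hidden path through $K$ codewords. Its rewards place every approximate solution near the end of the path. At each step the record is erased with probability $1-\kappa$, which enforces mixing. Random state labels conceal the erasures, so a reward carries only $O(\kappa^{2H})$ information about the path. Finding the end then takes of order $K\kappa^{-2H}$ samples. The full proof is in Appendix A.2.

Taking $H=\lceil\tau\rceil$ in part (a) shows that, for large $\tau$ and $d$, accuracy of order $\tau^{-5}$ already costs $\exp(\Omega(\min\{d,R\sqrt\tau,\tau\}))$ samples.

**Remark 1.** Panda and Bhatnagar (2025) state that the time average of $E\|M(\theta_t,v_t)\|^2$ tends to zero for an unprojected smooth actor, with no approximation error term. We read their Lipschitz condition on the score at a common state-action pair, since its literal form forces the score to vanish. The statement then needs a further assumption, as the following example shows.

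Draw contexts $i\in\{1,2\}$ independently and uniformly. The state is $(i_-,a_-,i)$, where $i_-$ and $a_-$ are the previous context and action. For $a\in\{\pm1\}$, set
$$\pi_\theta(a|s)=\tfrac12(1+am_i(\theta)),\qquad (m_1,m_2)=\tfrac12(\cos\theta,\sin\theta),\qquad r=aa_-(i-i_-),\qquad\phi=(-1)^i.$$
The chain mixes in two steps, and the policy and values are smooth and periodic in $\theta$. Yet $M=(m_1m_2'-m_2m_1')/4=1/16$ for all $(\theta,v)$. On a compact convex $\Theta$, by contrast, Brouwer's theorem guarantees an equilibrium.

## 5 Asymptotic Analysis

**Theorem 3 (Minimax sample complexity).** Let $\star\in\{{\rm eq},{\rm opt}\}$, write $N_\star=N_\star(\epsilon;R,\infty)$, and let $\epsilon\to0$.

(a) For fixed $R$, and for some $c>0$ depending only on $q$,
$$\epsilon^{-1}e^{cR\sqrt{H_\epsilon}}\le N_\star\le\epsilon^{-1}e^{(2+o(1))R\sqrt{H_\epsilon}}.$$
The same upper bound holds for $N_{\rm stat}$, whose optimal exponent is therefore also $1$.

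(b) If $R^2/H_\epsilon\to\infty$ and $R=\epsilon^{-o(1)}$, then
$$N_\star=\epsilon^{-1-\frac\tau2\log q+o(1)}.$$

In regime (b), the exponent $2$ is attainable exactly when $q\kappa^2\le1$.

**Theorem 4 (Almost sure convergence).** Fix an instance satisfying Assumptions 1–3 and one of the three goals. Run Algorithm 1 with rule (a) on consecutive parts of one trajectory, using $\epsilon=2^{-k}$ and $\eta=k^{-2}$ in run $k=2,3,\dots$. Let $(\theta_t,v_t)$ be the latest output at time $t$. Almost surely, $\mathcal E_\star(\theta_t,v_t)\le t^{-1+o(1)}$, and the distance from $(\theta_t,v_t)$ to the zero set of $\mathcal E_\star$ tends to zero.

Both theorems are proved in Appendix A.3.

## 6 Future Work

The eq and opt outputs require a global search, and we claim no efficient implementation for them. The constant in the exponent of Theorem 3(a) is open, as is the logarithmic gap between Lemma 1(c) and Theorem 2(a) in small dimension. We do not know whether the subpolynomial factor is needed for stationarity. It would also be useful to attain the exponent $1$ with an incremental algorithm that does not store its data.

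## A Appendix

We prove the upper bound first, then the lower bound, and finally their asymptotic consequences.

### A.1 Finite-Time Analysis

#### Proof of Lemma 1

Put $\ell_h(\theta)=\log\pi_\theta(a_h|s_h)$. Its gradient has norm at most $2$. Its Hessian is the negative of a covariance matrix of trace at most $1$, so $\ell_h$ is concave.

(a) This is the regret calculation of Zinkevich (2003). Concavity and the update rule give
$$\ell_h(\theta)-\ell_h(\vartheta_h)\le\langle\nabla\ell_h(\vartheta_h),\theta-\vartheta_h\rangle\le\frac{\|\theta-\vartheta_h\|^2-\|\theta-\vartheta_{h+1}\|^2}{2\alpha}+2\alpha.$$
Summing, $\log W_\theta\le R^2/(2\alpha)+2\alpha H=2R\sqrt H$.

(b) Here $\nu_h$ is uniform.

(c) We follow Kakade and Ng (2004). With $\varsigma=R^2/d$, we have $\prod_h\nu_h(a_h)=\int e^{\sum_h\ell_h}\,d\mathcal N(0,\varsigma I)$. The Laplacian of $\ell_h$ is at least $-1$, so the heat equation gives $\int\ell_h\,d\mathcal N(\theta,tI)\ge\ell_h(\theta)-t/2$. Changing measure to $\mathcal N(\theta,tI)$ and applying Jensen's inequality,
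$$\log W_\theta\le\frac{Ht}2+\frac d2\log\frac\varsigma t+\frac{dt+R^2}{2\varsigma}-\frac d2.$$
Take $t=(1/\varsigma+H/d)^{-1}$. ∎

#### Uniform estimation

Define
$$U_\theta=\Big(1,\phi_H,g_H,\sum_hg_h\Big),\qquad Y=(1,r_H,\phi_{H+1}-\phi_H),\qquad\hat X(\theta)=\hat E_\theta[U_\theta Y^\top].$$
The estimates (1) are formed from submatrices of $\hat X$. Since $\nabla W_\theta=W_\theta\sum_hg_h$, the gradient $\nabla\hat L$ is a submatrix as well.

**Lemma 2.** Suppose the segments are i.i.d. and $W_\theta\le e^{\mathcal R}$ on $\Theta$. Let $\iota=\log(JHq)$. There is an absolute constant $C$ such that, if $\chi:=CRH^2\sqrt{e^{\mathcal R}\iota^3/J}\le1$, then
$$\Delta:=E\sup_{\theta\in\Theta}\|\hat X(\theta)-E\hat X(\theta)\|\le2\chi.$$

*Proof.* For $t=(\theta,u,y)$ with $\theta\in\Theta$ and $\|u\|,\|y\|\le1$, put $F_t=W_\theta\langle u,U_\theta\rangle\langle y,Y\rangle$. By symmetrization, $\Delta$ is at most twice the expected empirical Rademacher complexity of $\{F_t\}$.

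Condition on the sample, and split $u=(u_0,u_1,u_2,u_3)$ to match $U_\theta$. Consider the quantities
$$\langle\theta/R,\psi\rangle,\quad u_0,\quad\langle u_1,\phi_H\rangle,\quad\langle u_2,\psi\rangle,\quad\langle u_3,\psi\rangle,\quad\langle y,Y\rangle/3,$$
over all segments and all $\psi=\psi(s_h,a)$ with $h\le H$ and $a\in A$. These are at most $6JHq$ linear functionals, each of norm at most one, of the vector $x=(\theta/R,u,y)$. Note that $\|x\|^2\le3$. Let $\varrho(t,t')\le2$ be the largest difference between their values at $t$ and $t'$.

We bound the covering number of $\varrho$ at scale $\delta$. Start from $x'=0$. While some functional $f$ has $|\langle f,x-x'\rangle|>\delta$, add $\pm\delta f$ to $x'$ with the matching sign. Each step lowers $\|x-x'\|^2$ by at least $\delta^2$. There are therefore at most $(12JHq+1)^{3/\delta^2}$ possible final points. After doubling the radius to move the centres into the index set, the log covering number is at most $C\iota/\delta^2$.

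On sampled states, $|\log\pi_\theta-\log\pi_{\theta'}|\le2R\varrho$. Using $1-e^{-z}\le z$, we obtain
$$|W_\theta-W_{\theta'}|\le2HR\varrho\,(W_\theta+W_{\theta'}),\qquad\|\pi_\theta(\cdot|s_h)-\pi_{\theta'}(\cdot|s_h)\|_1\le4R\varrho.$$
Recall that $g_h=\psi(s_h,a_h)-\sum_a\pi_\theta(a|s_h)\psi(s_h,a)$. Hence $\langle u,U_\theta\rangle$ is $O(H)$, and it changes by $O(HR\varrho)$ between $t$ and $t'$. It follows that
$$|F_t-F_{t'}|\le CRH^2(W_\theta+W_{\theta'})\varrho(t,t').$$

Put $\hat m=\sup_\Theta\hat E_\theta[1]$. Since $W_\theta^2\le e^{\mathcal R}W_\theta$, the empirical $L^2$ distance between $F_t$ and $F_{t'}$ is at most $\Xi\,\varrho(t,t')$, where $\Xi=CRH^2\sqrt{e^{\mathcal R}\hat m}$. The class contains zero. Dudley's entropy integral, truncated at $\Xi/\sqrt J$, bounds its Rademacher complexity by
$$\frac{4\Xi}{\sqrt J}+\frac C{\sqrt J}\int_{\Xi/\sqrt J}^{2\Xi}\frac{\Xi\sqrt\iota}{\delta}\,d\delta\le\frac{C\,\Xi\,\iota^{3/2}}{\sqrt J}.$$
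Thus $\Delta\le\chi\sqrt{E\hat m}$. The top left entry of $\hat X(\theta)$ is $\hat E_\theta[1]$, which has mean one, so $E\hat m\le1+\Delta$. Finally, $\Delta\le\chi\sqrt{1+\Delta}$ and $\chi\le1$ imply $\Delta\le2\chi$. ∎

#### Proof of Theorem 1

Given the past, the first state of each segment has a law within $b\kappa^B$ of $\mu_{\theta_0}$. We can therefore couple the segments with i.i.d. segments started from $\mu_{\theta_0}$, with failure probability at most $Jb\kappa^B$. We work with these i.i.d. segments.

*Bias.* For any function $F$ of a segment, $E[W_\theta F]$ is the mean of $F$ when the actions follow $\pi_\theta$. By Assumption 3, every submatrix of $E\hat X$ that involves only the last transition is within $O(\kappa^H)$ of its stationary value.

For the gradient, let $Q_k(s,a)$ be the expected reward $k$ steps after $(s,a)$ under $\pi_\theta$, minus $L(\theta)$. Then $|Q_k|\le2b\kappa^{k-1}$. The policy gradient theorem (Sutton et al. 1999) and the Markov property give
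$$\nabla L=\sum_{k\ge0}E_\theta[Q_k\nabla\log\pi_\theta],\qquad E\nabla\hat L=\sum_{h=1}^HE[W_\theta\,Q_{H-h}(s_h,a_h)\,g_h].$$
Term $h$ of the second sum differs from term $H-h$ of the first by at most $8b^2\kappa^{H-2}$. The terms with $k\ge H$ total at most $4b\kappa^{H-1}/(1-\kappa)$. All the biases are therefore at most $CH\kappa^H$.

*Parameters.* Put $\varepsilon=c\sqrt\epsilon$ with $c$ small. Choose $H=H_\epsilon+O(\log(2+H_\epsilon))$ so that $CH\kappa^H\le\varepsilon$. Choose $J$ so that $\chi\le\varepsilon\eta/4$, and $B$ so that $Jb\kappa^B\le\eta/2$. This can be done with $J(H+B)$ of the stated size.

By Lemma 2 and Markov's inequality, the following holds with probability at least $1-\eta$. Uniformly on $\Theta$, the estimates $\hat L,\nabla\hat L,\hat{\mathbf A},\hat{\mathbf b}$ have error $O(\varepsilon)$, the estimate $\hat M(\theta,v)$ has error $O(\varepsilon(1+\|v\|))$, and $\hat m\le2$. We work on this event.

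*Critic.* Assumption 2 gives $\|v^*\|\le2/\lambda$ and, for small $c$, $\|\hat{\mathbf A}^{-1}\|\le2/\lambda$. Hence $\hat v$ is continuous on $\Theta$, and
$$\|\hat v-v^*\|=\big\|\hat{\mathbf A}^{-1}\big(\hat{\mathbf b}-\mathbf b+(\hat{\mathbf A}-\mathbf A)v^*\big)\big\|=O(\varepsilon).$$

*Optimality and equilibrium.* A maximizer of $\hat L$ is $O(\varepsilon)$-optimal for $L$. The fixed point in the eq output exists by Brouwer's theorem. Since $\Gamma$ is nonexpansive and $\hat v$ is bounded, its true residual is $O(\varepsilon)$.

*Stationarity.* We have $\|\nabla^2W_\theta\|\le(4H^2+H)W_\theta$. So on $\Theta$, the function $\hat L$ is $\beta$-smooth with $\beta=10H^2$, and $|\hat L|\le2$. The step $\theta^+=\Gamma(\theta+\nabla\hat L(\theta)/\beta)$ raises $\hat L$ by at least $\frac\beta2\|\theta^+-\theta\|^2$. Within $O(H^2/\varepsilon^2)$ steps, some iterate therefore has $\beta\|\theta^+-\theta\|\le\varepsilon$, and we return it.

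The ratio $\|\Gamma(\theta+tg)-\theta\|/t$ is nonincreasing in $t>0$ (Beck 2017, Theorem 10.9). The returned point thus has unit-step residual at most $\varepsilon$ for $\hat L$, and $O(\varepsilon)$ for $L$. Each step costs $O(JHqd)$ operations and one projection, which we count as a basic operation. The critic needs one linear solve.

For small enough $c$, all three errors are at most $\epsilon$. ∎

### A.2 The Lower Bound

The construction has parameters $H$, an even integer $m\ge100$, an integer $K\ge10$, $\xi\in(0,1/5]$ and $\rho\in(0,1)$. Put
$$\ell=\lceil6\xi^{-4}\log(Km)\rceil,\qquad n=m\ell,\qquad\upsilon=10^{-5},$$
$$\beta_0=\frac1q+\rho\xi,\qquad\beta_1=\frac1q+\rho\Big(1-\frac1q-\frac3m\Big),\qquad I=\operatorname{kl}(\beta_1\|\beta_0),$$
where kl is the Bernoulli relative entropy. Since $\beta_1-\beta_0\ge\rho/4$, Pinsker's inequality gives $I\ge\rho^2/8$. We assume
$$\frac{4m^2}{\xi^2}e^{-2H\rho^2\upsilon^2/m^2}+2Km\,e^{-HI}\le\frac1{100m}.\tag{2}$$
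The parameters are chosen at the end.

#### A hidden path

Let $\mathcal X$ be the set of $n$-tuples of probability vectors on $A$. We identify $A^n$ with its *pure* points. Use the metric $D(x,y)=\frac m{2n}\|x-y\|_1$, under which $\mathcal X$ has diameter $m$. For pure $y$,
$$D(x,y)=m\Big(1-\frac1n\sum_ix_i(y_i)\Big),$$
which is affine in $x$.

Split $[n]$ into $m$ blocks of size $\ell$. Fix codewords $x^0,\dots,x^K\in A^n$ such that any two agree on at most a fraction $1/q+\xi^2/2$ of each block. They exist because, by Hoeffding's inequality, a random choice fails with probability at most $mK^2e^{-\ell\xi^4/2}<1$.

Let $\sigma=(\sigma_0,\dots,\sigma_K)$ be an ordering of $\{0,\dots,K\}$ with $\sigma_0=0$. Pass from $x^{\sigma_j}$ to $x^{\sigma_{j+1}}$ by replacing the blocks one at a time, in a fixed order. This defines pure points $\gamma(0),\dots,\gamma(Km)$ with $\gamma(jm)=x^{\sigma_j}$. Extend $\gamma$ linearly between integers, and as a constant beyond each end. Then $\gamma$ is $1$-Lipschitz.

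At integers $t,t'\in[0,Km]$, exactly $\min\{|t-t'|,m\}$ blocks come from different codewords. Hence
$$D(\gamma(t),\gamma(t'))\ge\tfrac13\min\{|t-t'|,m\}.\tag{3}$$

#### A map whose fixed points lie at the end of the path

To $x\in\mathcal X$ associate the probabilities $p_i(a)=(1-\rho)/q+\rho x_i(a)$. A *word* is a sequence $z=((i_h,a_h))_{h\le H}$ of pairs in $[n]\times A$. A word *drawn from $x$* has independent pairs, with $i_h$ uniform and $a_h\sim p_{i_h}$.

For each integer $t\in[0,Km]$, put $D_t=D(x,\gamma(t))$ and $w_t=(3-D_t)_+$. Their empirical versions are
$$\hat D_t=m-\frac m\rho\Big(\frac{\#\{h:a_h=\gamma(t)_{i_h}\}}H-\frac{1-\rho}q\Big),\qquad\hat w_t=\min\{3,(3-\hat D_t)_+\}.$$
For a word drawn from $x$, the mean of $\hat D_t$ is $D_t$.

Call $t$ a *hit* if $\hat w_t>0$. Call $z$ *located* if its set of hits is nonempty and has diameter at most $18$. For located $z$, set
$$\Psi_\sigma(z)=\gamma(\hat u),\qquad\hat u=\frac{\sum_tt\hat w_t}{\sum_t\hat w_t}+30\max_t\hat w_t-45.$$
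For other words, set $\Psi_\sigma(z)=x^0$. The map sends words close to the path forward along it, and words somewhat further away backward. Let $\Phi(x)$ be the mean of $\Psi_\sigma(z)$ for $z$ drawn from $x$.

Call $z$ *typical* for $x$ if, for every $t$, either $|\hat D_t-D_t|\le\upsilon$ or $\min\{\hat D_t,D_t\}\ge3$.

**Lemma 3.** For every $\sigma$ and $x$, a word drawn from $x$ is typical with probability at least $1-1/(100m)$.

*Proof.* Fix a block, and use the inner product $\frac1\ell\sum_i\langle x_i,y_i\rangle$ over that block. Call codeword $k$ *close* on the block if $\langle x,x^k\rangle>1/q+\xi$.

The centred vectors $x^k-\mathbf 1/q$ have norm at most one and pairwise inner products at most $\xi^2/2$. Also $x$ has norm at most one. If $j$ codewords are close, Cauchy–Schwarz applied to the sum of their centred vectors gives $j^2\xi^2\le j+j^2\xi^2/2$. Thus $j\le2/\xi^2$.

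A given block of a given codeword is used by at most $m$ points $\gamma(t)$. So at most $2m^2/\xi^2$ indices $t$ use a close block. For each of them, Hoeffding's inequality gives
$$P(|\hat D_t-D_t|>\upsilon)\le2e^{-2H\rho^2\upsilon^2/m^2}.$$

For any other $t$, we have $D_t\ge0.3m\ge3$, and each pair of $z$ agrees with $\gamma(t)$ with probability at most $\beta_0$. A hit needs an agreement frequency above $\beta_1$. By Chernoff's bound, this has probability at most $e^{-HI}$. A union bound and (2) finish the proof. ∎

Let $\mathcal U=\{t:D_t\le3.01\}$. By (3), $\mathcal U$ has diameter at most $18$. For a typical word, all hits lie in $\mathcal U$, and $|\hat w_t-w_t|\le\upsilon$ for every $t$. In particular, a typical word with a hit is located.

**Lemma 4.** If $D(x,\Phi(x))\le0.01$, then $D(x,x^{\sigma_K})\le0.03$.

*Proof.* Lemma 3 and convexity of $D$ give, for every $y\in\mathcal X$,
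$$D(x,y)\le0.02+\max_{z\text{ typical}}D(\Psi_\sigma(z),y).\tag{4}$$

We first rule out $\max_tw_t<1$. In that case, every typical located word has $\hat u\le t_1-14$, where $t_1=\max\mathcal U$.

- Suppose $\mathcal U$ is empty or $t_1\le14$. Then every typical word is mapped to $x^0$. By (4), $D_0\le0.02$, which contradicts $w_0<1$.
- Suppose $t_1>14$. Then every typical word is mapped to a convex combination of points $\gamma(t)$ with integers $0\le t\le t_1-14$. By (3) and the affinity of $D(\cdot,\gamma(t_1))$, we get $D(\Phi(x),\gamma(t_1))\ge0.99\cdot14/3$. Hence $D_{t_1}>4$, which contradicts $t_1\in\mathcal U$.

So $\max_tw_t\ge1$, and every typical word is located. Put
$$\bar t=\frac{\sum_ttw_t}{\sum_tw_t},\qquad u=\bar t+30\max_tw_t-45.$$
For a typical word,
$$|\hat u-u|\le\frac{\big|\sum_{t\in\mathcal U}(t-\bar t)(\hat w_t-w_t)\big|}{\sum_t\hat w_t}+30\upsilon\le\frac{19\cdot18\,\upsilon}{1-\upsilon}+30\upsilon<0.01.$$
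By (4), $D(x,\gamma(u))\le0.03$.

Let $\tilde u$ be the point of $[0,Km]$ nearest to $u$, and let $t_0$ be an integer nearest to $\tilde u$. Then $D_{t_0}\le0.53$. This gives $\max_tw_t\ge2.47$, so $u\ge\bar t+29$. It also gives $t_0\in\mathcal U$, so $\tilde u\le\bar t+18.5$. Therefore $u>\tilde u$, which means that $u>Km$ and $\gamma(u)=x^{\sigma_K}$. ∎

#### The MDP

For the goal eq, define
$$f_\sigma(z;i,a)=\frac1{2n}\Big(\frac{1-\rho}q+\rho\,\Psi_\sigma(z)_i(a)\Big)-\frac12\mathbf 1\{(i_1,a_1)=(i,a)\}.$$
For the goal opt, define instead
$$f_\sigma(z;i,a)=\tfrac12\mathbf 1\{z\text{ is located and }Km\text{ is a hit}\}.$$
In both cases $|f_\sigma|\le1/2$.

A state has four components: a context, a memory, a seed and a tag. The context, seed and tag are drawn independently at every step.

- The **context** $i$ equals $0$ with probability $1/(H+2)$. Otherwise it is uniform on $[n]$.
- The **memory** $z$ is either a blank symbol $\bot$ or a sequence of at most $H$ pairs. It starts at $\bot$. After action $a$, it becomes the empty sequence if $i=0$. If $i\ne0$ and $z$ is a sequence shorter than $H$, the pair $(i,a)$ is appended. In all other cases it becomes $\bot$. The result is then replaced by $\bot$, independently, with probability $1-\kappa$.
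- The **seed** determines a reward in $\{\pm1\}$. Averaged over the seed, the reward is $f_\sigma(z;i,a)$ if $|z|=H$ and $i\ne0$, and zero otherwise. A finite seed suffices: cut $[0,1]$ at $1/2$ and at all possible values of $(1+f_\sigma)/2$, and record the cell containing a uniform variable.
- The **tag** is uniform on a large finite set and affects nothing else.

The learner sees the state as $(i,\Pi(z,\text{seed},\text{tag}))$, where $\Pi$ is an unknown bijection onto a fixed set of labels. This only renames the states, so the MDP is fully observed.

Set $\phi=(-1)^i$ and $\psi(s,a)=e_{i,a}\in\mathbb R^{nq}$ when $i\ne0$. Set both features to zero when $i=0$. Write $p_i(a)$ for the policy at context $i$, and take
$$\Theta=\Big\{\theta:\ \sum_a\theta_{i,a}=0\ \text{ and }\ p_i(a)\ge\frac{1-\rho}q\ \text{ for all }i\in[n],\,a\in A\Big\}.$$
This set is compact, and it is convex because $\log p_i(a)$ is concave in $\theta$. The relation $p=(1-\rho)/q+\rho x$ identifies $\Theta$ with $\mathcal X$. Since $|\theta_{i,a}|\le\log(1+q\rho/(1-\rho))$, every $\theta\in\Theta$ has norm at most
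$$R_0=\sqrt{nq}\;\frac{q\rho}{1-\rho}.$$

With probability $1-\kappa$, the next state is drawn from a fixed law. Thus Assumption 3 holds with $b=1$. Assumption 2 holds because $\mathbf A=-(1-1/(H+2))\le-1/2$.

Under $\mu_\theta$, the event $\{|z|=H,\ i\ne0\}$ has probability
$$\omega=\frac{\kappa^{H+1}}{H+2}\Big(1-\frac1{H+2}\Big)^{H+1}\ge\frac{\kappa^{H+1}}{e(H+2)}.$$
Given this event, $z$ is drawn from $x$, and $i$ is uniform and independent of $z$.

**Lemma 5.** Let $\star\in\{{\rm eq},{\rm opt}\}$. Suppose that $\mathcal E_\star(\theta,v)\le\epsilon$ in the corresponding MDP, where
$$\sqrt\epsilon\le\frac{\omega(1-\rho)\rho^2}{10^5\,m^2q^2n(1+2R_0)}.\tag{5}$$
Then $x^{\sigma_K}$ is the unique codeword nearest to the point $x$ associated with $\theta$.

*Proof.* Codewords are at least $m/3>8$ apart, so it suffices to show $D(x,x^{\sigma_K})\le4$.

For opt, Lemma 3 gives $L\ge0.99\,\omega/2$ at $x=x^{\sigma_K}$. It gives $L\le0.01\,\omega/2$ whenever $D(x,x^{\sigma_K})>4$. The difference exceeds $\sqrt\epsilon$.

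For eq, put $G=\rho(\Phi(x)-x)$. The mean of $f_\sigma(z;i,a)$ is $G_i(a)/(2n)$. The critic contributes nothing to $M$, because the next context is independent of $(s,a)$ and the score has conditional mean zero. Therefore
$$M_{i,a}=\frac\omega{2n^2}\,p_i(a)\big(G_i(a)-\langle p_i,G_i\rangle\big),\qquad\|M\|\le1.$$

Let $t=(1-\rho)/(4q)$, and let $\theta'\in\Theta$ represent the policy $p+tG$. Up to a constant for each $i$, the difference $\theta'_{i,a}-\theta_{i,a}$ equals $\log(1+tG_i(a)/p_i(a))$. Use the identities $\sum_aM_{i,a}=\sum_aG_i(a)=0$, and the bound $|\log(1+y)-y|\le y^2$ for $|y|\le1/4$. They give
$$\langle M,\theta'-\theta\rangle\ge\frac\omega{2n^2}\Big(t-\frac{2qt^2}{1-\rho}\Big)\|G\|^2=\frac{\omega(1-\rho)}{16qn^2}\|G\|^2.$$

On the other hand, let $\bar\theta=\Gamma(\theta+M)$, so that $\|\bar\theta-\theta\|\le\sqrt\epsilon$. The projection inequality $\langle\theta+M-\bar\theta,\theta'-\bar\theta\rangle\le0$ yields
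$$\langle M,\theta'-\theta\rangle\le\sqrt\epsilon\,(1+2R_0).$$

If $D(x,\Phi(x))>0.01$, then $\|G\|^2\ge\|G\|_1^2/(nq)\ge\rho^2n/(2500m^2q)$. The last two displays then contradict (5). Hence Lemma 4 applies. ∎

#### Finding the end of the path

For $0\le j<k<K$, cut $\sigma$ after positions $j$ and $k$, and swap the last two pieces:
$$\sigma'=(\sigma_0,\dots,\sigma_j,\ \sigma_{k+1},\dots,\sigma_K,\ \sigma_{j+1},\dots,\sigma_k),\qquad k'=j+K-k.$$
The map $(\sigma,j,k)\mapsto(\sigma',j,k')$ is an involution, and $\sigma'_{k'}=\sigma_K$.

Let $Q(\sigma,j)$ be the set of words that have at most $3m$ hits under $\sigma$, with at least one hit in $[(j-1)m,(j+2)m]$. For fixed $\sigma$, each word belongs to at most $12m$ of these sets. Put
$$Q=Q(\sigma,j)\cup Q(\sigma,k),\qquad Q'=Q(\sigma',j)\cup Q(\sigma',k').$$

**Lemma 6.** If $z\notin Q\cup Q'$, then $f_\sigma(z;\cdot,\cdot)=f_{\sigma'}(z;\cdot,\cdot)$.

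*Proof.* This is immediate if $z$ is located under neither ordering. By symmetry, assume it is located under $\sigma$.

The two paths consist of the same three pieces, joined by different pairs of connecting stretches of length $m$. The word has at most $19$ hits under $\sigma$, and hence at most $19+2m\le3m$ under $\sigma'$. Since $z\notin Q\cup Q'$, neither path has a hit within distance $m$ of a connecting stretch.

Every endpoint of a piece, apart from the start of the path, touches a connecting stretch in one of the two paths. So all hits lie in a single piece, more than $m$ away from any such endpoint. Under the two orderings, the hits and their weights differ only by a shift of index.

The point $\hat u$ is within $18+45<m$ of every hit. It therefore lies in the same piece, or before the common start. Thus $\Psi_\sigma(z)=\Psi_{\sigma'}(z)$. Also, $Km$ is a hit under neither ordering. This covers both definitions of $f_\sigma$. ∎

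**Lemma 7.** Let $\bar\kappa=\kappa^{H+1}$ and $T\le K/(10^5m\bar\kappa^2)$. Take at least $100(T+1)^2$ tags, and draw $\sigma$ and $\Pi$ independently and uniformly. Then a learner using $T$ transitions identifies $\sigma_K$ with probability less than $1/2$.

*Proof.* With probability at least $0.99$, no tag repeats. Until one does, each new label is uniform among the unused labels, independently of the hidden process. At a cost of $0.01$, we may therefore treat the labels as the learner's own randomness. The learner then observes only contexts and rewards.

Call time $t$ a *query* if the context at time $t-H-1$ is $0$ and those at times $t-H,\dots,t$ are nonzero. Its word $Z_t$ consists of the context-action pairs at times $t-H,\dots,t-1$. At all other times the reward is a fair sign.

At a query, the memory equals $Z_t$ if it survived $H+1$ independent chances of erasure, and equals $\bot$ otherwise. These erasures have influenced no earlier observation. Given the observed past and the current context and action, the reward therefore has mean $\bar\kappa f_\sigma(Z_t;i,a)$.

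Fix $(\sigma,j,k)$. Let $V$ and $V'$ count the queries whose words lie in $Q$ and $Q'$, respectively. Put $V_0=\lfloor1/(200\bar\kappa^2)\rfloor$. Stop the experiment as soon as either count exceeds $V_0$, before the current reward is revealed.

By Lemma 6, at most $2V_0$ revealed rewards have different conditional laws under $\sigma$ and $\sigma'$. Two signs with means $y,y'$ have relative entropy at most $(y-y')^2/(1-y'^2)$, which here is at most $\frac43\bar\kappa^2$. By the chain rule, the stopped experiments have relative entropy at most $1/75$. By Pinsker's inequality, their total variation distance is below $0.1$.

Let $\hat\sigma$ be the learner's guess for $\sigma_K$. Consider the event that the experiment stops with $V'>V_0$, or does not stop and ends with $\hat\sigma=\sigma_K$. Applying the total variation bound to this event gives
$$P_\sigma(\hat\sigma=\sigma_K)\le P_\sigma(V>V_0)+0.1+P_{\sigma'}(V'>V_0)+P_{\sigma'}(\hat\sigma=\sigma'_{k'}).$$

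Now average over uniform $(\sigma,j,k)$. The run under $\sigma$ is independent of $(j,k)$, and each index belongs to $\{j,k\}$ with probability $2/K$. Hence $EV\le24mT/K$. By Markov's inequality, the first term averages to at most $4800mT\bar\kappa^2/K\le0.048$.

The triple $(\sigma',j,k')$ is also uniform. So the third term has the same bound, and the fourth averages to at most $2/K\le0.2$. Including the $0.01$ for tags, the total is below $1/2$. ∎

#### Proof of Theorem 2

Suppose that (2) and (5) hold, that $nq\le d$, and that $R_0\le R$. Lemmas 5 and 7 then give
$$N_\star(\epsilon;R,d)\ge\frac{K\kappa^{-2H}}{10^5m}.$$
It remains to choose the parameters. Implied constants below depend only on $q$, and in part (b) also on $\zeta$.

(a) Take $m=100$ and $\xi=1/5$. For a constant $c_1\le1/64$, put
$$k=c_1\mathsf C,\qquad K=\lceil e^k\rceil,\qquad\rho=4\sqrt{k/H}\le\tfrac12.$$
Then $H\rho^2=16k$ and $HI\ge2k$, so (2) holds once $k$ exceeds an absolute constant. Moreover $n=O(k)$ and $R_0=O(k/\sqrt H)$, with constants independent of $c_1$. A small $c_1$ therefore ensures $nq\le d$ and $R_0\le R$.

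(b) As $\rho\to1$, $\xi\to0$ and $m\to\infty$, we have $I\to\log q$. Fix these three parameters so that $I\ge(1-\zeta/2)\log q$, and take $K=\lceil q^{(1-\zeta)H}\rceil$. Then (2) holds for large $H$. Also $n=O(H)$ and $R_0=O(\sqrt H)$, so the hypotheses give $nq\le d$ and $R_0\le R$.

In both cases, $(1-\rho)\rho^2/n=\Omega(1/H)$ and $1+2R_0=O(\sqrt H)$. The right side of (5) is thus $\Omega(\kappa^{H+1}H^{-5/2})$, so (5) follows from the hypothesis on $\epsilon$.

For the final assertion, let the states $(i,y)\in\{\pm1\}^2$ be i.i.d., with $i$ uniform and $E[y\mid i]=\pm2\sqrt\epsilon\,i$ for an unknown sign. Take $r=y$ and $\phi=i$. Then $v^*=\pm2\sqrt\epsilon$, so a successful learner determines the sign. Each sample contributes $O(\epsilon)$ relative entropy between the two cases, and hence $\Omega(1/\epsilon)$ samples are needed. ∎

### A.3 Asymptotic Analysis

#### Proof of Theorem 3

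In Theorem 2, take the largest $H$ with $\epsilon\le c\kappa^{2H+2}H^{-5}$. Then $H=H_\epsilon-O(\log H_\epsilon)$ and $\kappa^{-2H}=\epsilon^{-1}H_\epsilon^{-O(1)}$.

For fixed $R$ and small $\epsilon$, we have $\mathsf C=R\sqrt H$. Theorem 2(a) gives the lower bound in part (a), and Theorem 1 with rule (a) gives the upper bound. The logarithmic factors are absorbed because $\log H_\epsilon=o(\sqrt{H_\epsilon})$.

Under the hypotheses of part (b), Theorem 2(b) eventually applies for each fixed $\zeta$. Together with Theorem 1 and rule (b), it gives
$$(1-\zeta-o(1))H_\epsilon\log q\le\log(\epsilon N_\star)\le(1+o(1))H_\epsilon\log q.$$
Let $\zeta\to0$ and substitute the definition of $H_\epsilon$. ∎

#### Proof of Theorem 4

Theorem 1 holds from every initial state. By the Borel–Cantelli lemma, almost surely all but finitely many runs succeed. The runs up to index $k+1$ use at most $2^{(1+o(1))k}$ transitions in total, which gives the rate.

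The functions $L$, $\nabla L$, $M$ and $v^*$ are continuous, and $\Theta$ is compact. The outputs are therefore eventually bounded, and each of their limit points is a zero of $\mathcal E_\star$. ∎
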